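\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\sU{\mathbb{U}}
\def\T{\mathsf{T}}
\def\Fr{\mathrm{F}}
\def\Id{\mathrm{Id}}
\def\spn{\operatorname{span}}
\def\diag{\operatorname{diag}}

\begin{document}
\title{The Limits of Dimension-Free Subspace Estimation from Canonical Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the minimal sampling patterns of bounded degree from which a random subspace can be estimated with an error bound independent of the ambient dimension. Under noise bounded in mean square, they are exactly the patterns that expand at large scales. On expanders, the least coherent subspace consistent with the data has squared error $O(\log^{-c}(1/\epsilon))$ at noise level $\epsilon$. We construct expanders on which no estimator improves on the order $1/\log(1/\epsilon)$, and on which the estimator that fits the data exactly fails under exponentially small noise.
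\end{abstract}

\section{Introduction}

This paper asks when a subspace can be estimated from noisy canonical projections with an error that does not grow with the ambient dimension. We draw the subspace as in the experiments of Srivastava and Pimentel-Alarc\'on \cite{SP}. Let $U\in\R^{m\times r}$ have i.i.d.\ standard normal entries, with rows $u_1,\dots,u_m\in\R^r$, and let $\sU=\spn U$. A \emph{pattern} $\Omega$ is a list of sets $\Omega_1,\dots,\Omega_N\subset\{1,\dots,m\}$. Let $U_i$ consist of the rows of $U$ in $\Omega_i$, and let
\[
V_i=U_i+Z_i ,
\]
where $Z_i$ is noise. An estimator sees only the subspaces $\spn V_i$. Its error is measured in the chordal distance $d(\sU,\sU')=\|P_\sU-P_{\sU'}\|_\Fr/\sqrt2$, where $P$ denotes orthogonal projection. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma(\cdot)$ for the smallest singular value. Our assumptions are:

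\begin{itemize}
\item[\textbf{C1.}] $|\Omega_i|=r+1$ for all $i$.
\item[\textbf{C2.}] $N=m-r\ge1$.
\item[\textbf{C3.}] The union of any $\ell\ge1$ of the sets $\Omega_i$ has at least $\ell+r$ elements.
\item[\textbf{A1.}] No coordinate lies in more than $\Delta$ of the sets $\Omega_i$.
\item[\textbf{A2.}] $\frac1N\sum_i\E\|Z_i\|^2\le\epsilon^2$, and each $V_i$ has rank $r$ almost surely.
\end{itemize}

Conditions \textbf{C1}--\textbf{C3} describe the minimal patterns that identify $\sU$ without noise \cite{PBN}. Condition \textbf{A1} says that the sampling is balanced. Condition \textbf{A2} covers the bounded noise of \cite{SP} and Gaussian noise. It also allows the $Z_i$ to depend on each other and on $U$.

Let $b_i\in\R^m$ be a unit normal to the hyperplane $\spn V_i$, padded with zeros outside $\Omega_i$, and let $B=[b_1,\dots,b_N]$. The estimator studied in \cite{SP} is $\ker B^\T$. When $\|Z_i\|\le\epsilon$ and $\sigma(V_i)\ge\delta$ for all $i$, the bound given there is
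\begin{equation}\label{old}
d(\sU,\ker B^\T)\le\frac{\epsilon\sqrt{2r(m-r)}}{\delta\,\sigma(B)} .
\end{equation}
That paper ends by asking for bounds that avoid $\sigma(B)$ and behave well as $m-r$ grows.

\textbf{In this paper} we determine when $\sigma(B)$, $\delta$ and $m$ can all be removed, and what this costs in the dependence on $\epsilon$. The answer involves one combinatorial quantity. For a set $S$ of coordinates, let $\partial S$ be the number of projections that \emph{cross} $S$, that is, meet both $S$ and its complement. Define
\[
\omega(\theta)=\max\{|S|/m:\ |S|\le m/2,\ \partial S\le\theta m\}.
\]

\begin{example}\label{ex}
For the sliding window $\Omega_i=\{i,\dots,i+r\}$ studied in \cite{SP}, at most $r$ projections cross the first half of the coordinates. Hence $\omega(\theta)\ge1/3$ once $m\ge r/\theta$. At the other extreme, call $\Omega$ an \emph{$h$-expander} if $\partial S\ge h|S|$ whenever $|S|\le m/2$. Then $\omega(\theta)\le\theta/h$.
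\end{example}

Our estimator picks the least coherent subspace among those that nearly fit the data. Writing $x_v$ for the rows of $X\in\R^{m\times r}$, it returns the span of
\begin{equation}\label{est}
X^\star\in\arg\max\Big\{\sum_v\|x_v\|:\ X^\T X=m\,\Id,\ \ \|B^\T X\|_\Fr^2\le\epsilon m\Big\}.
\end{equation}
The feasible set is compact, and it is nonempty because $\dim\ker B^\T\ge r$. Let $\mathcal R(\Omega,\epsilon)=\inf\sup\E\,d^2$ be the minimax risk, where the infimum is over all estimators and the supremum is over all noise satisfying \textbf{A2}. Our main result bounds it from both sides.

\begin{framed}
\begin{theorem}\label{main}
There are $c,C>0$, depending only on $r$ and $\Delta$, with the following property. Let $\Omega$ satisfy \textbf{C1}--\textbf{C3} and \textbf{A1}, let $0<\epsilon\le1/3$, and put $\theta=(\log\frac1\epsilon)^{-c}$. Then
\[
\tfrac14\,\omega(c\epsilon^2)\ \le\ \mathcal R(\Omega,\epsilon)\ \le\ C\,\omega(\theta)+C\theta ,
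\]
and the estimator \eqref{est} satisfies the upper bound.
\end{theorem}
\end{framed}

The proof is in Section \ref{proofSec}. In words, fix $r$ and $\Delta$ and take any family of patterns. The risk tends to zero with $\epsilon$ uniformly over the family \emph{if and only if} $\omega(\theta)$ tends to zero with $\theta$ uniformly over the family.

\begin{example}
Return to Example \ref{ex}. On the sliding window, every estimator has risk at least $1/12$ once $m\ge C/\epsilon^2$. On an $h$-expander, the risk is at most $C(1+1/h)(\log\frac1\epsilon)^{-c}$ in every ambient dimension.
\end{example}

Our second result shows that the logarithm and the change of estimator are both necessary, even for independent Gaussian noise.

\begin{framed}
\begin{theorem}\label{lower}
For each $r\ge2$ there are $\Delta,h,\gamma,c,C>0$ and $h$-expanders $\Omega(k,L)$, for all integers $k,L\ge1$, that satisfy \textbf{C1}--\textbf{C3} and \textbf{A1} and have $kL\le m\le CkL$. If the noise has i.i.d.\ $\mathcal N(0,\varsigma^2)$ entries, independent of $U$, then the following hold.
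\begin{itemize}
\item[(a)] Let $0<\varsigma\le c$ and $L=\lceil\frac2\gamma\log\frac1\varsigma\rceil$. For every $k$, every estimator has $\E\,d^2\ge c/\log(1/\varsigma)$.
\item[(b)] Let $k=1$ and $\varsigma=e^{-\gamma L/4}$. Then $d(\sU,\ker B^\T)\ge c$ with probability tending to one as $L\to\infty$.
\end{itemize}
\end{theorem}
\end{framed}

The proof is in Section \ref{samplingSec}. This noise satisfies \textbf{A2} with $\epsilon^2=r(r+1)\varsigma^2$. So the best dimension-free bound over these expanders lies between $\log^{-1}(1/\epsilon)$ and $\log^{-c}(1/\epsilon)$, up to constants. In (b), $\ker B^\T$ fails at a noise level exponentially small in $m$, while \eqref{est} tolerates a constant noise level on the same pattern.

\section{Motivation}

Identifying a subspace from its canonical projections underlies deterministic conditions for low-rank matrix completion \cite{PBN}. The noiseless problem also appears in scene analysis \cite{Whiteley} and as affine rigidity \cite{GGLT}. For the noisy problem on general minimal patterns, \eqref{old} is the only earlier guarantee that we know of. Three nearby lines of work explain what is different here.

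\begin{itemize}
\item Rate-optimal perturbation bounds are known for the singular subspaces of a fully observed matrix \cite{CZ}. No sampling pattern is involved.
\item Incoherent matrices can be completed from entries sampled along an expander \cite{HSS,BJ}. These guarantees use a large spectral gap and more observations than degrees of freedom.
\item Rank-one matrices can be completed stably from minimal patterns \cite{CD}, with constants that depend on the dimension.
\end{itemize}

Under \textbf{C1}--\textbf{C3}, the data and the subspace both have $r(m-r)$ degrees of freedom. Generic noisy data are the exact projections of some other subspace, so there is no redundancy to average over. Expansion does not repair this: by Theorem \ref{lower}(b), the linear system can be exponentially unstable on an expander.

Theorem \ref{main} shows that incoherence supplies the missing redundancy. On every pattern of bounded degree, the maximizer in \eqref{est} agrees with $U$ around most coordinates, up to an orthogonal matrix. Expansion is needed only to make these matrices agree with each other. The uniform condition on $\omega$ is the hypergraph form of \emph{asymptotic expansion}, introduced in coarse geometry in \cite{LNSZ}.

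\section{Proof}\label{proofSec}

The lower bound follows from a symmetry (Lemma \ref{cut}). For the upper bound, we first show that the noiseless system has few small singular values (Lemma \ref{few}). This lets us replace $X^\star$ by an exact solution $X$ of most of the equations, to which two probabilistic estimates apply (Lemmas \ref{norms}--\ref{transfer}). The first shows that $X$ has nearly the row norms of $U$ (Corollary \ref{normCor}). The second lets us differentiate this approximate identity. Algebra then shows that $X$ is locally an orthogonal image of $U$ (Lemmas \ref{diff} and \ref{local}, Corollary \ref{rigid}). Finally, we align the local images using $\omega$.

Throughout, $c$ and $C$ are positive constants that depend only on $r$ and $\Delta$ and may change from line to line. Singular values are written $s_1\ge s_2\ge\cdots$. We write $v\sim w$ if some $\Omega_i$ contains both $v$ and $w$. By \textbf{C2}--\textbf{C3}, the sets $\Omega_i$ cover all coordinates and form a connected hypergraph.

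\begin{lemma}\label{cut}
If $|S|\le m/2$ and $2r(r+1)\,\partial S\le\epsilon^2N$, then $\mathcal R(\Omega,\epsilon)\ge|S|/(4m)$.
\end{lemma}
\begin{proof}
On each projection that crosses $S$, let $V_i$ be a fresh standard Gaussian matrix. Elsewhere let $Z_i=0$. This satisfies \textbf{A2}. Negating the rows of $U$ in $S$ preserves its law and does not change the data. If $\sU'$ is the resulting subspace, the triangle inequality shows that every estimator has risk at least
\[
\tfrac14\E\,d^2(\sU,\sU')=\sum_{v\in S,\,w\notin S}\E(P_\sU)_{vw}^2=|S|(m-|S|)\frac{r(m-r)}{m(m-1)(m+2)}\ge\frac{|S|}{4m}.
\]
Here we used $\sum_wP_{vw}^2=P_{vv}$ and $P_{vv}\sim\mathrm{Beta}(\frac r2,\frac{m-r}2)$.
\end{proof}

We turn to the upper bound. Put $\kappa=(\log\frac1\epsilon)^{-1/2}$. Since $d^2\le r$, we may assume that $\kappa$ is below any given constant. We may also restrict to \emph{likely} events, meaning events of probability at least $1-C\sqrt\kappa$. We use two standard facts. If $X^\T X=m\,\Id$, then
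\begin{equation}\label{chord}
d^2(\sU,\spn X)=\frac1m\min_{O\in\R^{r\times r}}\|X-UO^\T\|_\Fr^2 .
\end{equation}
If $G$ is an $n\times r$ standard Gaussian matrix with $n>r$, then each column has a $\chi_{n-r+1}$ distance to the span of the others, so
\begin{equation}\label{gauss}
\Pr\big(\sigma(G)<t\sqrt n\big)\le Ct^2 .
\end{equation}

Let $\tilde a_i\in\R^m$ be the normal to $\spn U_i$ whose entries on $\Omega_i$ are the signed $r\times r$ minors of $U_i$. Put $a_i=\tilde a_i/\|\tilde a_i\|$ and $A=[a_1,\dots,a_N]$, and let $A_I$ consist of the columns indexed by $I$. By \cite[Lemma 2]{PBN}, \textbf{C1}--\textbf{C3} imply that $A$ has rank $N$ almost surely, so $\ker A^\T=\sU$. The next lemma makes this quantitative, using the determinant argument of L\"uck \cite{Luck}.

\begin{lemma}\label{few}
For $0<t<1$, the expected number of $j\le N$ with $s_j(A)<t$ is at most $Cm/\log(1/t)$.
\end{lemma}
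\begin{proof}
Some maximal minor $H$ of $[\tilde a_1,\dots,\tilde a_N]$ is a nonzero integer polynomial of degree $rN$ in the entries of $U$. A standard normal $\xi$ satisfies $\E\log|\xi-z|\ge-C$ for all $z\in\mathbb C$. Factor $H$ in one variable, integrate that variable, and repeat with the leading coefficient. This gives $\E\log|H|\ge-CrN$.

Since $\prod_js_j(A)\ge|H|/\prod_i\|\tilde a_i\|$, we get $\E\sum_j\log s_j(A)\ge-Cm$. The positive terms of this sum total at most $\|A\|_\Fr^2=N$. Hence the negative terms total at least $-Cm$ in expectation.
\end{proof}

Let $X^0=\sqrt m\,U(U^\T U)^{-1/2}$. Since $\|b_i^\T U\|\le\|Z_i\|$, it is likely that $\|B^\T U\|_\Fr^2\le\epsilon^{3/2}m$. By \eqref{gauss}, it is likely that $\sigma(U)^2\ge\epsilon^{1/2}m$. Then $X^0$ is feasible in \eqref{est}.

With a suitable sign for $b_i$, we also have $\|a_i-b_i\|\le\sqrt2\|Z_i\|/\sigma(U_i)$. Let $I_0$ be the set of $i$ with $\|Z_i\|\le\epsilon^{3/4}$ and $\sigma(U_i)\ge\epsilon^{1/4}$. Then \textbf{A1}, \textbf{A2} and \eqref{gauss} give
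\begin{equation}\label{resid}
\E(N-|I_0|)\le C\sqrt\epsilon\,m,\qquad\|A_{I_0}^\T X^\star\|_\Fr\le C\sqrt{\epsilon m}.
\end{equation}

Suppose that $m\le\kappa^{-3/2}$. By \eqref{resid} and Lemma \ref{few}, it is likely that $|I_0|=N$ and $\sigma(A)\ge\epsilon^{1/4}$. Then \eqref{chord} and \eqref{resid} give $d^2\le C\sqrt\epsilon$, which suffices. From now on we assume
\[
m>\kappa^{-3/2},\qquad\text{and we put}\quad n_0=\sqrt\kappa\,m>1/\kappa .
\]
The following bounds are then likely:
\begin{equation}\label{typical}
\|X^0-U\|_\Fr^2\le\kappa m,\qquad\sum_v\|u_v\|^4\le Cm,\qquad\sum_i\sigma(U_i)^{-1/2}\le Cm .
\end{equation}
The first follows from $\E\|X^0-U\|_\Fr^2\le\E\|U^\T U-m\,\Id\|_\Fr^2/m=r(r+1)$. The others follow from Chebyshev's inequality, \eqref{gauss} and \textbf{A1}.

A \emph{chart} is a set $I$ of projections and a set $J$ of coordinates, with $|J|=m-|I|\le6\kappa m$, such that the square matrix
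\[
M=(a_{iv})_{i\in I,\,v\in F},\qquad F=\{1,\dots,m\}\setminus J,
\]
is invertible for some $U$, and hence for almost every $U$. Here $a_{iv}$ is entry $v$ of $a_i$. Given a chart and $Y\in\R^{J\times r}$, let $X$ be the unique matrix with
\begin{equation}\label{chart}
A_I^\T X=0,\qquad X_J=Y .
\end{equation}
It is a rational function of $U$. In the next two lemmas the chart and $Y$ are fixed, and only $U$ is random.

\begin{lemma}\label{norms}
Let $\lambda=2r/\E\|u_1\|$, and put
\[
W_v=\tfrac12(\|x_v\|-\|u_v\|)^2+\lambda(\|x_v\|-\|u_v\|)-(\|x_v\|^2-\|u_v\|^2).
\]
Then $W_v\le\frac12(\lambda-2\|u_v\|)^2$ for all $v$. With probability at least $1-e^{-n_0}$, we have $\sum_{v\in F}W_v\le Cn_0$.
\end{lemma}
\begin{proof}
Write $\rho=\|u_v\|$ and $\|x_v\|=(1+s)\rho$. Then $W_v=s\rho(\lambda-2\rho)-\frac12s^2\rho^2$, which gives the first claim.

Equation \eqref{chart} says that, for $i\in I$, the columns of $X$ restricted to $\Omega_i$ lie in $\spn U_i$. So rescaling $u_v$, for $v\in F$, rescales $x_v$ by the same factor and changes no other row of $X$. Condition on the rows of $U$ in $J$ and on the directions of the rows in $F$. For $v\in F$, the numbers $s\ge-1$ are now fixed, and the radii $\rho$ are independent $\chi_r$ variables. By Markov's inequality, it suffices to find a constant $t>0$ with $\E e^{tW_v}\le1$ for all $s$.

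By the first claim and dominated convergence, $\E e^{W_v/8}\to0$ as $s\to\infty$. By Jensen's inequality, there is thus a constant $s_0$ such that every $t\le1/8$ works for $s\ge s_0$. For $s\le s_0$, the choice of $\lambda$ gives $\E W_v=-rs^2/2$. Since $e^y\le1+y+y^2e^{\max(y,0)}$, we get $\E e^{tW_v}\le1-trs^2/2+Ct^2s^2$. This is at most $1$ for small $t$.
\end{proof}

For $v\sim w$, including $v=w$, define
\[
q_{vw}=\langle x_v,x_w\rangle-\langle u_v,u_w\rangle .
\]
Consider the list of at most $Cm$ functions of $U$ formed by the entries of $x_v$ and by the $q_{vw}$, for $v,w\in F$. Let $D_\eta$ be the Jacobian matrix of those functions in the list whose absolute value at $U$ is at most $\eta$. All derivatives are taken with respect to the entries of the rows of $U$ in $F$. The next lemma says that functions with small values mostly have small derivatives.

\begin{lemma}\label{deriv}
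With probability at least $1-Ce^{-n_0}$, for all $\eta\in[\kappa,1/\kappa]$ and all integers $n\in[n_0,m]$, fewer than $n$ singular values of $D_\eta$ exceed $C\eta(m/n)^3$.
\end{lemma}
\begin{proof}
Choose $n$ functions $f$ from the list and $n$ of the variables $y$, and condition on the other entries of $U$. Let $I'\subset I$ be the set of projections that involve $y$, so $|I'|\le\Delta n$. The equations in \eqref{chart} other than those of $I'$ define an affine space of dimension $r|I'|$ that does not depend on $y$. Parametrize it affinely as $X(\tau)$. For $z\in\R^n$, consider the square polynomial system
\[
\tilde a_i(y)^\T X(\tau)=0\quad(i\in I'),\qquad f(y,\tau)=z,
\]
whose degrees are at most $r+1$.

Each $y$ with $M$ invertible, $f(y)=z$ and $\det Df(y)\ne0$ gives a nonsingular solution. Indeed, the derivative of the first block in $\tau$ is invertible, and $Df$ is its Schur complement. By B\'ezout's theorem, there are at most $(r+1)^{(r\Delta+1)n}$ such $y$. The density of $y$ is at most $1$, so the area formula gives
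\[
\Pr\big(\|f\|_\infty\le\eta,\ |\det Df|\ge(\Gamma\eta)^n\big)\le(C/\Gamma)^n\qquad\text{for every }\Gamma>0.
\]

There are at most $(Cm/n)^{2n}$ choices of $f$ and $y$. Take $\Gamma$ to be a large constant times $(m/n)^2$, so that the union of these events has probability at most $e^{-2n}$. Summing over $n\ge n_0$ and over the powers of two $\eta\in[\kappa,2/\kappa]$ gives at most $Ce^{-n_0}$.

Outside these events, every $n\times n$ minor of $D_\eta$ is at most $(\Gamma\eta)^n$ in absolute value. The squares of these minors sum to at least $s_n(D_\eta)^{2n}$. Hence $s_n(D_\eta)\le C(m/n)\Gamma\eta$. For other $\eta$, round up to a power of two.
\end{proof}

To apply these lemmas near $X^\star$, we use restricted invertibility in the following form \cite[Theorem 2]{SS}. If $y_1,\dots,y_n\in\R^p$ satisfy $\sum_iy_iy_i^\T=\Id$, and $0<\kappa<1$, then some $\lfloor(1-\kappa)^2p\rfloor$ of them are the columns of a matrix with smallest singular value at least $\kappa\sqrt{p/n}$.

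\begin{lemma}\label{transfer}
It is likely that, for some chart and some $Y$, the matrix $X$ in \eqref{chart} satisfies the conclusions of Lemmas \ref{norms} and \ref{deriv}, and $\|X-X^\star\|_\Fr\le C\kappa\sqrt m$.
\end{lemma}
\begin{proof}
For each chart, let $\mathcal B$ be the Frobenius ball of radius $2\sqrt{rm}$ about the origin in $\R^{J\times r}$. Call $Y$ \emph{bad} if one of the two conclusions fails. By Fubini's theorem and Markov's inequality, the bad fraction of $\mathcal B$ exceeds $e^{-n_0/2}$ with probability at most $Ce^{-n_0/2}$. There are at most $e^{C\kappa m\log(1/\kappa)}\le e^{n_0/4}$ charts. So it is likely that the bad fraction is at most $e^{-n_0/2}$ in every chart.

By \eqref{resid} and Lemma \ref{few}, it is likely that $A_{I_0}$ has $p\ge(1-3\kappa)m$ singular values that are at least $\epsilon^{1/4}$. Apply restricted invertibility to the rows of the matrix of the corresponding right singular vectors. This gives $I\subset I_0$ with $|I|\ge(1-6\kappa)m$ and $\sigma(A_I)\ge\kappa\epsilon^{1/4}/2$. Put $K=\ker A_I^\T$ and $\ell=\dim K=m-|I|$. By \eqref{resid},
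\[
\|X^\star-P_KX^\star\|_\Fr\le C\epsilon^{1/4}\kappa^{-1}\sqrt m\le\kappa\sqrt m .
\]

By the Cauchy--Binet formula, there is a set $J$ of $\ell$ coordinates such that restriction from $K$ to $\R^J$ multiplies volumes by at least $\binom m\ell^{-1/2}$. In particular, $(I,J)$ is a chart. The ball of radius $\kappa\sqrt{rm}$ about $P_KX^\star$ in $K^r$ restricts to a subset of $\mathcal B$ with relative volume at least
\[
(\kappa/2)^{r\ell}\binom m\ell^{-r/2}>e^{-n_0/2}.
\]
This subset therefore contains a $Y$ that is not bad.
\end{proof}

Fix this chart and this $X$, and assume all the likely events above.

\begin{corollary}\label{normCor}
$\sum_v(\|x_v\|-\|u_v\|)^2\le C\sqrt\kappa\,m$.
\end{corollary}
\begin{proof}
Since $X^0$ is feasible, its objective value in \eqref{est} is at most that of $X^\star$. Both matrices have squared norm $rm$. Lemma \ref{transfer} and \eqref{typical} therefore give
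\[
\sum_v(\|x_v\|-\|u_v\|)\ge-Cn_0,\qquad\|X\|_\Fr^2-\|U\|_\Fr^2\le Cn_0 .
\]
Lemma \ref{norms} bounds $\sum_{v\in F}W_v$ by $Cn_0$. Its first claim, \eqref{typical} and the Cauchy--Schwarz inequality give the same bound for $\sum_{v\in J}W_v$. Now sum the definition of $W_v$ over all $v$.
\end{proof}

The next steps are deterministic. We use a quantitative version of convergence in measure for operators \cite{Nelson}. For a matrix $Q$ with at most $Cm$ rows and columns, let $\nu(Q,t)$ be the number of singular values above $t$, divided by $m$. Call $Q$
\begin{itemize}
\item \emph{small} if $\nu(Q,\kappa^c)\le\kappa^c$;
\item \emph{tame} if $\nu(Q,t)\le Ct^{-c}+\kappa^c$ for all $t\ge1$.
\end{itemize}
A sequence of numbers, vectors or matrices is small or tame if the diagonal matrix of its norms is. \emph{Most} means all but $\kappa^cm$.

Both $\nu(Q+Q',t+t')$ and $\nu(QQ',tt')$ are at most $\nu(Q,t)+\nu(Q',t')$. So both classes are closed under sums, products of tame matrices are tame, and a product of a small and a tame matrix is small. Both classes are also preserved by taking submatrices, by repeating each row at most $C$ times, and by adding $\kappa^cm$ rows. We use these rules a bounded number of times, so all constants continue to depend only on $r$ and $\Delta$.

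For $i\in I$, there is a unique $g_i\in\R^{r\times r}$ with $x_v=g_iu_v$ for all $v\in\Omega_i$. By \eqref{typical} and $\|X\|_\Fr^2\le Cm$, the sequences $u_v$, $x_v$ and $1/\sigma(U_i)$ are tame. Hence so is $g_i$. By Corollary \ref{normCor}, the sequence $q_{vv}$ is small.

For $\varphi:I\to\R$, define
\[
\widehat\varphi=M^{-1}\diag(\varphi)M,
\]
and let $[v;\varphi]$ denote row $v\in F$ of this matrix. The map $\varphi\mapsto\widehat\varphi$ preserves sums and products. Differentiating $\sum_va_{iv}x_v=0$ and $\sum_va_{iv}u_v=0$ gives, for $i\in I$,
\[
\sum_va_{iv}\,dx_v=-g_i\sum_v(da_{iv})\,u_v=g_i\sum_va_{iv}\,du_v .
\]
The rows in $J$ are held fixed. With superscripts denoting entries, it follows that
\begin{equation}\label{jac}
\partial x_v^j/\partial u_w^l=\big(\widehat{g^{jl}}\big)_{vw}\qquad(v,w\in F).
\end{equation}
For $n\in[n_0,m]$, at most $Cn$ entries of $X$ exceed $\eta=\sqrt{m/n}$ in absolute value. By Lemma \ref{deriv}, the Jacobian \eqref{jac} has at most $Cn$ singular values above $C(m/n)^{7/2}$. Thus every $\widehat{g^{jl}}$ is tame. Notice that this required no bound on $M^{-1}$.

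Call a family of functions $\psi_\alpha:I\to\R$ \emph{polynomial} if $\psi_\alpha(i)$ is a polynomial of bounded degree in the entries of $g_i$, whose coefficients are tame sequences in $\alpha$. Expanding into monomials gives the rule
\begin{equation}\label{rule}
\text{if the rows $y_\alpha$ form a small matrix, then so do the rows $y_\alpha\widehat{\psi_\alpha}$.}
\end{equation}
We apply it to the entries of
\[
\mu_w(i)=g_i^\T x_w-u_w .
\]

\begin{lemma}\label{diff}
Let $\eta=\kappa^{c}$ for some constant $c\in(0,1]$. For $v\in F$, let $\varphi_v=\sum_w\|\mu_w\|^2$, where the sum is over $w\in F$ with $w\sim v$ and $|q_{vw}|\le\eta$. Then the rows $[v;\varphi_v]$ form a small matrix.
\end{lemma}
\begin{proof}
By \eqref{jac}, the gradient of $q_{vw}$ with respect to column $l$ of $U$ is $[v;\mu_w^l]+[w;\mu_v^l]$. Apply Lemma \ref{deriv} with $n=\lceil\eta^{1/6}m\rceil$. It shows that these gradients, over the pairs with $|q_{vw}|\le\eta$, form a small matrix. Since the sequence $q_{ww}$ is small, the same argument shows that the rows $[w;\mu_w^l]$ form a small matrix. Now
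\[
[v;(\mu_w^l)^2]=\big([v;\mu_w^l]+[w;\mu_v^l]\big)\widehat{\mu_w^l}-[w;\mu_w^l]\,\widehat{\mu_v^l}.
\]
Apply \eqref{rule} to both terms, and sum over $l$ and $w$.
\end{proof}

Each row $[v;\varphi_v]$ depends on the whole pattern. The next lemma extracts local information from these rows. Put $I_v=\{i\in I:v\in\Omega_i\}$. This set is nonempty for $v\in F$, because $M$ is invertible.

\begin{lemma}\label{local}
Let $(\varphi_v)_{v\in F}$ be a polynomial family whose rows $[v;\varphi_v]$ form a small matrix. Then the following sequences are small:
\begin{itemize}
\item[(i)] $\min_{v\in\Omega_i}|\varphi_v(i)|$, indexed by the $i\in I$ with $\Omega_i\subset F$;
\item[(ii)] $\min_{i\in I_v}|\varphi_v(i)|$, indexed by $v\in F$.
\end{itemize}
\end{lemma}
\begin{proof}
Each minimum has boundedly many terms, so it suffices to treat the corresponding products.

(i) Put $\Phi_i=\prod_{v\in\Omega_i}\varphi_v$. By \eqref{rule}, the rows
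\[
\sum_{v\in\Omega_i}a_{iv}[v;\Phi_i]=\Phi_i(i)\,(a_{iw})_{w\in F}
\]
form a small matrix. The equality holds because $M\widehat{\Phi_i}=\diag(\Phi_i)M$. By \textbf{A1}, the projections split into boundedly many classes of pairwise disjoint sets. Within a class the vectors $a_i$ are orthonormal, so the singular values are the numbers $|\Phi_i(i)|$.

(ii) For $v,w\in F$, consider the function
\[
\psi=\prod_{i\in I_w}\big(\varphi_v(i)-\varphi_v\big)=\sum_{p=0}^\Delta\beta_p(v,w)\,\varphi_v^p .
\]
It vanishes on $I_w$, which contains the support of column $w$ of $M$. Hence $\widehat\psi_{vw}=0$, that is,
\[
\mathbf 1_{v=w}\prod_{i\in I_w}\varphi_v(i)=-\sum_{p=1}^\Delta\beta_p(v,w)\,[v;\varphi_v^p]_w .
\]
For $p\ge1$, the rows $[v;\varphi_v^p]$ form a small matrix by \eqref{rule}. Expanding into monomials writes $\beta_p(v,w)$ as a bounded sum of products of a tame sequence in $v$ and a tame sequence in $w$. So the right side is a small matrix, and so is the diagonal matrix on the left.
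\end{proof}

\begin{corollary}\label{rigid}
There are orthogonal matrices $O_1,\dots,O_m$ for which the sequences $x_v-O_vu_v$ and $\max_{v,w\in\Omega_i}\|O_v-O_w\|$ are small.
\end{corollary}
\begin{proof}
Most projections belong to $I$ and lie in $F$. For these,
\begin{equation}\label{qmu}
q_{ww'}=\langle\mu_w(i),u_{w'}\rangle\qquad(w,w'\in\Omega_i).
\end{equation}
Choose $\eta_1=\kappa^c$ so that $|q_{vv}|\le\eta_1$ for most $v$. Given $\eta_t$, apply Lemma \ref{diff}, Lemma \ref{local}(i) and \eqref{qmu}. Since $u_v$ is tame, we obtain $\eta_{t+1}\ge\eta_t$, again a constant positive power of $\kappa$, such that most $\Omega_i$ contain a coordinate $v_t$ with
\begin{equation}\label{round}
w\in\Omega_i,\ |q_{v_tw}|\le\eta_t\quad\Longrightarrow\quad|q_{ww'}|\le\eta_{t+1}\ \text{ for all }w'\in\Omega_i .
\end{equation}

Do this for $t=1,\dots,r+2$. For most $i$, \eqref{round} holds in every round and $|q_{vv}|\le\eta_1$ on $\Omega_i$. Since $|\Omega_i|=r+1$, we have $v_s=v_t$ for some $s<t$. Round $s$, with $w=v_s$, gives $|q_{v_tw'}|\le\eta_t$ for all $w'\in\Omega_i$. Round $t$ then gives $|q_{ww'}|\le\eta_{r+3}$ for all $w,w'\in\Omega_i$.

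Now apply Lemma \ref{diff} with $\eta_{r+3}$, followed by Lemma \ref{local}(ii). For most $v$, there is $i\in I_v$ with $\|g_i^\T x_w-u_w\|\le\kappa^c$ for all $w\sim v$. For $j\in I_v$ we have $x_w=g_ju_w$ on $\Omega_j$, and $1/\sigma(U_j)$ is tame. So for most $v$,
\[
\|g_i^\T g_j-\Id\|\le\kappa^c\qquad\text{for all }j\in I_v .
\]
The case $j=i$ shows that $g_i$ is within $\kappa^c$ of an orthogonal matrix $O_v$. It follows that every $g_j$ with $j\in I_v$ is within $C\kappa^c$ of $O_v$. Setting $O_v=\Id$ for the remaining $v$ gives both claims.
\end{proof}

It remains to align the matrices $O_v$.

\begin{proof}[Proof (Theorem \ref{main})]
The lower bound follows from Lemma \ref{cut}, because $N\ge m/(r+1)$.

For the upper bound, Corollary \ref{rigid} gives a deterministic $\vartheta=\kappa^c\ge\kappa$ with
\begin{equation}\label{sums}
\sum_i\max_{v,w\in\Omega_i}\|O_v-O_w\|\le\vartheta^2m,\qquad\sum_v\|x_v-O_vu_v\|^2\le\vartheta^2m .
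\end{equation}
In the second sum, the exceptional coordinates are controlled by Corollary \ref{normCor} and the fourth moments in \eqref{typical}.

The pattern is connected. So a nonempty proper set $S$ is determined by the projections that cross it and by its intersections with them. Hence at most $2e^{C\vartheta m\log(1/\vartheta)}$ sets have $\partial S\le\vartheta m$. Since $\E e^{\|u_v\|^2/4}=2^{r/2}$, Markov's inequality and a union bound make it likely that all these sets satisfy
\begin{equation}\label{mass}
\sum_{v\in S}\|u_v\|^2\le C|S|+C\sqrt\vartheta\,m .
\end{equation}

Let $f(v)\in[-1,1]$ be a fixed entry of $O_v$, and let $\bar f$ be a median of $f$. Put $S_t=\{f>t\}$ for $t>\bar f$, and $S_t=\{f<t\}$ for $t<\bar f$. Then $|S_t|\le m/2$, and $\int_{-1}^1\partial S_t\,dt\le\vartheta^2m$ by \eqref{sums}. Outside a set of $t$ of measure at most $\vartheta$, we therefore have $\partial S_t\le\vartheta m$ and $|S_t|\le\omega(\vartheta)m$. By \eqref{typical} and \eqref{mass},
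\[
\sum_v|f(v)-\bar f|\,\|u_v\|^2=\int_{-1}^1\sum_{v\in S_t}\|u_v\|^2\,dt\le C\big(\omega(\vartheta)+\sqrt\vartheta\big)m .
\]
Let $O$ be the matrix of these medians. Summing over the $r^2$ entries, and using \eqref{sums} and Lemma \ref{transfer}, we get
\[
\|X^\star-UO^\T\|_\Fr^2\le C\big(\omega(\vartheta)+\sqrt\vartheta\big)m .
\]
The discarded events add at most $C\sqrt\kappa$ to the risk. Since $\omega$ is nondecreasing, \eqref{chord} gives the theorem with $\theta=\sqrt\vartheta$.
\end{proof}

\section{Noise Amplification and Sampling}\label{samplingSec}

The logarithm in Theorem \ref{main} comes from Lemma \ref{few}, which leaves room for about $m/\log(1/\epsilon)$ directions that the data do not determine. We now build expanders that have this many. In this section, constants depend only on $r\ge2$.

Every coordinate after the first $r$ receives $r$ earlier \emph{parents}, and forms one projection together with them. Then \textbf{C1} and \textbf{C2} hold. So does \textbf{C3}, because any $\ell$ projections contain their $\ell$ children and the parents of the earliest child. The pattern $\Omega(k,L)$ has three parts.

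\begin{itemize}
\item The \emph{backbone} is a sliding window on the first $n=k(r+Lr(r-1))$ coordinates.
\item The \emph{links} follow a graph on the backbone with bounded degree and edge expansion bounded below; such graphs exist for all $n$ \cite{HLW}. For each edge $\{v,w\}$, add a coordinate whose parents are $v$, $w$ and $r-2$ other backbone coordinates closest to $v$.
\item There are $k$ \emph{chains}. Each starts with a coordinate $p_0$ that has $r$ backbone parents. For $t=1,\dots,L$, block $t$ adds $r$ intermediate coordinates, each with parents $p_{t-1}$ and $r-1$ backbone coordinates. It then adds $p_t$, whose parents are these $r$ intermediate coordinates.
\end{itemize}
The chains use each backbone coordinate exactly once. In the first chain, $p_0$ has parents $1,\dots,r$. The degrees are bounded, and $kL\le n\le m\le CkL$.

To check expansion, let $|S|\le m/2$. Let $S'$ be $S$ or its complement, chosen to contain $n'\le n/2$ backbone coordinates. The links give $\partial S\ge cn'$. Every coordinate of $S'$ reaches the backbone through at most two projections. Either it reaches a coordinate of $S'$, or one of these projections crosses $S$. Hence $|S|\le|S'|\le C(n'+\partial S)\le C\,\partial S$.

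Fix a chain. Up to scale, there is almost surely a unique nonzero vector $\zeta$ supported on it that is orthogonal to every $a_i$ except the one belonging to $p_0$. It describes how an error at $p_0$ travels along the chain. The gains $f_t=\zeta_{p_t}/\zeta_{p_{t-1}}$ form a stationary $1$-dependent sequence. They amplify errors on average, because each block carries an error along several routes.

\begin{lemma}\label{gain}
$\gamma:=\E\log|f_t|$ is finite and positive.
\end{lemma}
\begin{proof}
Let $u$ and $u'$ be the rows of $p_{t-1}$ and $p_t$, and let $y_1,\dots,y_r$ be the intermediate rows. Write $u'=\sum_j\alpha_jy_j$. Let $n_j$ be a unit normal to the rows of the backbone parents of the $j$th intermediate coordinate. On each projection in the block, $\zeta_v$ is a linear function of $u_v$. Hence
\[
f_t=\sum_j\alpha_j\frac{\langle n_j,y_j\rangle}{\langle n_j,u\rangle}.
\]
This is a nonzero rational function of Gaussian variables, so $\log|f_t|$ is integrable.

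Condition on $u$, $u'$ and the $y_j$, and let $\perp$ denote the component orthogonal to $u$. The lines spanned by the $n_j$ are independent and uniform. So $\|u\|f_t$ is a sum of independent Cauchy variables. It is itself Cauchy, with center $a=\langle u',u\rangle/\|u\|$ and scale $\beta=\sum_j|\alpha_j|\|y_j^\perp\|$. The logarithm of its absolute value has mean $\frac12\log(a^2+\beta^2)$.

By the triangle inequality, $\beta\ge\|u'^\perp\|$, and this is strict with positive probability. Therefore $\gamma>\E\log\|u'\|-\E\log\|u\|=0$.
\end{proof}

Below, $V_v$ and $Z_v$ belong to the projection whose child is $v$, and $Q_v$ is the $r\times r$ submatrix of $U$ on the parents of $v$. We write $z$ for the noise in row $p_0$ of $V_{p_0}$.

\begin{proof}[Proof (Theorem \ref{lower}(a))]
Reveal to the estimator all rows and all noise outside the chains. In each chain, reveal $V_{p_0}$, and reveal $u_v^\T Q_v^{-1}$ and $Z_vQ_v^{-1}$ for every $v\ne p_0$. This information determines the data and $\zeta$, and the chains are independent given it. Normalize $\zeta_{p_L}=1$.

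The configurations of a chain that agree with this information form a family indexed by $\tau\in\R^r$:
\[
u_v\mapsto u_v+\zeta_v\tau,\qquad z\mapsto z-\zeta_{p_0}\tau,\qquad(Q_v,Z_v)\mapsto\big(Q_v(\Id+\phi_v\tau^\T),\,Z_v(\Id+\phi_v\tau^\T)\big)\quad(v\ne p_0).
\]
Here $\phi_v$ is $Q_v^{-1}$ applied to the restriction of $\zeta$ to the parents of $v$. The change of variables from the revealed quantities and $u_{p_0}$ to the original ones is block triangular, with Jacobian $\prod_{v\ne p_0}|\det Q_v|^{r+2}$. So the conditional density of the last row, evaluated at $u_{p_L}+\tau$, is proportional to
\[
\pi(\tau)=e^{-\|z-\zeta_{p_0}\tau\|^2/2\varsigma^2}\prod_ve^{-\|u_v+\zeta_v\tau\|^2/2}\prod_{v\ne p_0}|1+\langle\phi_v,\tau\rangle|^{r+2}e^{-\|Z_v(\Id+\phi_v\tau^\T)\|_\Fr^2/2\varsigma^2},
\]
where $v$ ranges over the chain. Put
\[
\Xi=\frac{|\zeta_{p_0}|}\varsigma\Big(1+\frac{\|z\|}\varsigma\Big)+\sum_v|\zeta_v|(1+\|u_v\|)+\sum_{v\ne p_0}\|\phi_v\|\Big(1+\frac{\|Z_v\|_\Fr^2}{\varsigma^2}\Big).
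\]
Expanding each factor shows that $|\log\pi(\tau)-\log\pi(0)|\le C$ whenever $\|\tau\|\le1/(2\Xi)$.

We claim that $\Pr(\Xi\le K)\ge1/2$ for some constant $K$. The terms of the two sums that belong to block $t$ or to $p_{t-1}$ total $\xi_t/|f_t\cdots f_L|$. Here $(f_t,\xi_t)$ is stationary, its law does not depend on $\varsigma$, and $\E\log(1+\xi_t)<\infty$. Extend this sequence to all integers $t\le L$. By Lemma \ref{gain}, the strong law of large numbers and the Borel--Cantelli lemma, the series $\sum_{t\le L}\xi_t/|f_t\cdots f_L|$ converges almost surely. Its law does not depend on $L$. Moreover, $|\zeta_{p_0}|\le e^{-\gamma L/2}\le\varsigma$ with probability tending to one as $\varsigma\to0$. This proves the claim for small $\varsigma$.

Let $U'$ be a conditionally independent copy of $U$, with span $\sU'$. Given a configuration with $\Xi\le K$, the probability that $\|u'_{p_L}-u_{p_L}\|\le\rho$ is at most $C(2K\rho)^r\le1/2$, for a small constant $\rho$. So the expected number of chains whose last rows differ by more than $\rho$ is at least $k/4$.

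For small $\varsigma$, $n$ is large. Then, with probability at least $7/8$, we have $\|U\|,\|U'\|\le2\sqrt m$, and the backbone submatrix has smallest singular value at least $\sqrt n/2$. On this event write $P_\sU U'=UG$, so that $\|U'-UG\|_\Fr\le2\sqrt m\,d(\sU,\sU')$. Since $U$ and $U'$ agree on the backbone, $\|G-\Id\|_\Fr\le C\,d(\sU,\sU')$. Hence $\|U'-U\|_\Fr\le C\sqrt m\,d(\sU,\sU')$, and
\[
\E\,d^2(\sU,\sU')\ge\frac{c\rho^2}{m}\Big(\frac k4-\frac k8\Big)\ge\frac cL .
\]
By the triangle inequality, every estimator has risk at least a quarter of this.
\end{proof}

\begin{proof}[Proof (Theorem \ref{lower}(b))]
All statements below hold with probability tending to one. The entries of $U$ and of every $Z_v/\varsigma$ are at most $m$ in absolute value. A fixed nonzero polynomial in Gaussian variables lies in $[-s,s]$ with probability at most $Cs^c$. So all $f_t$, and all $r\times r$ minors of all $U_i$, are at least $m^{-C}$ in absolute value.

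Since $\varsigma$ is exponentially small, the parent block of every $V_v$ is invertible. A vector in $\ker B^\T$ can thus be prescribed on $1,\dots,r$ and computed one child at a time. Let $y\in\ker B^\T$ agree on these coordinates with the first column of $V_{p_0}$. Then $y_{p_0}=u_{p_0}^1+z^1$.

On the backbone window ending at $v$, write $y=V_vh_v$. Consecutive windows share $r$ rows, so $\|h_{v+1}\|\le(1+\varsigma m^C)\|h_v\|$. The first window shares $r$ rows with the projection of $p_0$, so $\|h_{r+1}\|\le1+\varsigma m^C$. Hence $\|h_v\|\le2$ throughout, and $y$ has norm at most $m^C$ on the backbone.

On the chain, $y_{p_L}=y'+z^1\prod_t\tilde f_t$, where $\tilde f_t$ is the gain computed from $B$ instead of $A$. Neither $y'$ nor the $\tilde f_t$ depend on $z$. Since $|\tilde f_t/f_t-1|\le\varsigma m^C$, Lemma \ref{gain} gives $\prod_t|\tilde f_t|\ge e^{\gamma L/2}$. Given everything except $z$, the variable $y_{p_L}$ is therefore normal with standard deviation at least $e^{\gamma L/4}$. So $\|y\|\ge e^{\gamma L/8}$.

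The unit vector $\hat y=y/\|y\|$ thus has norm $o(1)$ on the backbone. By the law of large numbers, every unit vector in $\sU$ has squared norm $1-n/m+o(1)$ off the backbone. Consequently,
\[
d^2(\sU,\ker B^\T)\ge1-\|P_\sU\hat y\|^2\ge n/m-o(1)\ge c.\qedhere
\]
\end{proof}

\section{Conclusions}

For a random subspace and minimal patterns of bounded degree, \eqref{old} can be replaced by a bound free of $\sigma(B)$, $\delta$ and $m$ exactly when the patterns expand at large scales. In general this requires an estimator other than $\ker B^\T$, and the dependence on the noise becomes logarithmic.

Several questions remain open. The best exponent of the logarithm lies between $c(r,\Delta)$ and $1$. The program \eqref{est} is not convex, and we give no efficient algorithm for it. Lemma \ref{cut} concentrates the noise on a cut, so for i.i.d.\ noise we prove that expansion is sufficient but not that it is necessary. Finally, patterns of unbounded degree, such as the one in \cite{SP} whose projections all share $r$ coordinates, fall outside our characterization.

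\end{document}
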